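# Post-Screening Portfolio Selection When the Factors Cannot Be Bought

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-screening portfolio selection keeps a subset of $N$ assets and estimates their weights by least squares from $T$ observations. We ask which subset is best when returns have strong factors that cannot be traded. We work in a Gaussian approximate factor model with a sparse residual portfolio and $N\gg\sqrt T$. Any screen chosen independently of the estimation sample loses at least order $T^{-1/2}$ in squared Sharpe ratio, even if it knows the parameters. For bounded sparsity, the best screen loses only order $\max\{N^{-1/2}T^{-1/4},T^{-1}\}$. For $N$ between $T^{1/2}$ and $T^{3/2}$, up to logarithms, we find the exact constant and attain it from returns alone. Almost all assets in this screen are kept because their $t$-statistics are close to zero. Requiring $|t|\ge\tau$ instead multiplies the loss by at least $e^{\tau^2/4}$.

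Keywords: Mean–Variance Portfolio, Strong Factors, Asset Screening, Post-Selection OLS, Sharpe Ratio

## 1 Introduction

The mean–variance rule of Markowitz (1952) is hard to estimate when there are many assets. Uematsu and Tanaka (2026) split the task in two. Their *post-screening portfolio selection* (PS²) picks a set of assets and then regresses a constant on the returns of that set by ordinary least squares (OLS). It works when the optimal portfolio is sparse and the screen recovers its support. Strong factors make the optimal portfolio dense. Their remedy, FPS², restores sparsity by letting the investor buy the factors.

Latent factors cannot be bought, however, and an investor may be confined to individual stocks. When there is no sparse support to recover, which set should be passed to OLS, and how well can the resulting portfolio do? We find that the set should consist almost entirely of insignificant assets, chosen on the same sample that is used to estimate their weights.

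### 1.1 HPS²: Screening as control of estimation noise

Without tradable factors, the investor must build the desired factor position from ordinary assets. Spreading it over $m$ assets leaves idiosyncratic variance of order $1/m$, and estimating $m$ weights adds noise of order $m/T$. The best compromise loses $T^{-1/2}$.

But $m/T$ is only the average cost. An asset with no residual signal adds noise in proportion to its squared $t$-statistic, which can be read from the sample. Such assets are close substitutes as carriers of factor exposure. Choosing the $m$ smallest $t$-statistics out of $N$ therefore cuts the noise to order $m^3/(N^2T)$ without hurting diversification. We call the resulting procedure *PS² with hedging assets* (HPS²).

### 1.2 Main contributions

Write $\rho=N^{-1/2}T^{-1/4}$.

- **The order of the best possible screen.** We minimize the realized loss over all subsets, so our lower bounds cover every screening rule. For bounded sparsity the minimum has order $\rho+1/T$. The parametric rate is thus attainable without buying factors exactly when $N\gtrsim T^{3/2}$. Sample splitting and oracle subsets fixed in advance cannot beat $T^{-1/2}$.
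- **The exact constant and the cost of significance.** The constant is given by an $L^3$ norm of the factor loadings. A screen that insists on $|t|\ge\tau$ loses at least $e^{\tau^2/4}$ times the minimum.
- **A feasible optimal procedure.** HPS² attains the constant with latent factors, correlated residuals and no minimum-signal condition. To first order it matches an oracle who sees both the parameters and the sample and tries every subset.

### 1.3 Related works

The regression of a constant on returns is due to Britten-Jones (1999). Ao et al. (2019) add an $\ell_1$ penalty, and Seregina (2021) studies post-Lasso portfolios. Caner et al. (2026) prove consistency of Sharpe ratio estimates after imperfect screening. The closest work is Uematsu and Tanaka (2026), from whom we take the two-step framework and the augmented portfolio. Their guarantees require the factors to be weak or investable.

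A second strand studies how performance depends on the number of assets (Kan and Zhou, 2007; Lu et al., 2024). Lassance et al. (2025) choose the portfolio size by balancing investment opportunities against estimation risk, and treat the choice of assets separately. In our model, choosing the assets from the sample changes the order of both the optimal size and the loss.

For least squares after selection, the usual benchmark is the best nonrandom subset (Belloni and Chernozhukov, 2013), and reusing the data is counted as a cost (Tibshirani, 2015; Faraway, 2016). Here reuse beats that benchmark by the diverging factor $(N/\sqrt T)^{1/2}$. Bratsberg et al. (2025) bound the in-sample error of the Lasso fit under latent factors, but do not optimize a refit over subsets. To our knowledge, neither the rate $\rho$ nor a screen attaining it has appeared before.

Our preliminary estimator is the factor-augmented Lasso of Kneip and Sarda (2011) and Fan et al. (2020). Choosing among equivalent designs the one with small realized noise is also the idea of rerandomization (Morgan and Rubin, 2012).

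### 1.4 Organization

Section 2 defines the problem, Section 3 introduces HPS², and Section 4 states the results. Section 5 concludes. The Supplementary Material contains all proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|z\|_T=\|z\|/\sqrt T$, and $\iota$ for the $T$-vector of ones. Limits are taken as $T\to\infty$, and "with high probability" means with probability tending to one. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.1 Factor model and augmented portfolio

Excess returns follow $r_t=Ax_t+u_t$ with $K$ factors. In matrix form, $R=XA'+U$. The rows of $A$ are $a_j'$. The factors and residuals have means $\mu_x,\mu_u$ and covariance matrices $\Sigma_x,\Sigma_u=(\sigma_{jk})$, and $\sigma_j^2=\sigma_{jj}$.

If the factors could be bought, the maximal squared Sharpe ratio would be
$$\theta=\mu_x'\Sigma_x^{-1}\mu_x+\mu_u'\Sigma_u^{-1}\mu_u .$$
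The optimal positions in assets and factors would be proportional to
$$\beta=\frac{\Sigma_u^{-1}\mu_u}{1+\theta},\qquad h=\frac{\Sigma_x^{-1}\mu_x-A'\Sigma_u^{-1}\mu_u}{1+\theta}$$
(Uematsu and Tanaka, 2026, Proposition 2). With this scaling they are the coefficients of the population regression
$$\iota=Xh+R\beta+\varepsilon,\qquad \mathbb E\varepsilon_t^2=1/(1+\theta).$$

Let $\mathcal S=\operatorname{supp}(\beta)$ and $s=\max\{|\mathcal S|,1\}$. Define
$$\xi=U'\varepsilon/T,\qquad \kappa=\{(1+\theta)T\}^{-1/2},\qquad t_j=\xi_j/(\kappa\sigma_j).$$
Thus $t_j$ is the score $t$-statistic for changing the factor-hedged position in asset $j$ at the optimal portfolio. It is asymptotically standard normal.

### 2.2 Loss of a screen

For a set $J$ of assets with $1\le|J|\le T$, let $\hat b^J$ equal $(R_J'R_J)^{-1}R_J'\iota$ on $J$ and zero elsewhere. Up to scale this is the post-screening OLS portfolio. For $|J|<T$ it is also the plug-in portfolio based on sample moments. With $\mathrm{SR}$ denoting the population Sharpe ratio, put
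$$L(J)=\theta-\mathrm{SR}(\hat b^J)^2,\qquad L^*=\min_J L(J).$$
Every screening rule, feasible or not, loses at least $L^*$.

Under the conditions below, the portfolio $\beta+A(A'A)^{-1}h$ holds no factors and has squared Sharpe ratio $\theta-O(1/N)$. Since $1/N=o(\rho)$, our results are the same if loss is measured from the population optimum of the $N$ assets.

## 3 Methodology

### 3.1 Which assets should be kept?

This subsection is informal motivation. Take $\Sigma_u=I$, and let the screen consist of $\mathcal S$ and a further set $H$. The OLS weights on $H$ are approximately $\xi_j+v'a_j$, where $v\in\mathbb R^K$ adjusts to deliver the exposure $h$. If the scores on $H$ are nearly orthogonal to the loadings, the resulting idiosyncratic variance is approximately
$$\max_v\Big\{2v'h-\sum_{j\in H}\big[(v'a_j)^2-\xi_j^2\big]\Big\}.$$
Asset $j$ brings the benefit $(v'a_j)^2$ at the cost $\xi_j^2$, so it should be kept when $|\xi_j|\le|v'a_j|$.

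Let $\varphi$ be the standard normal density and $\varphi_0=\varphi(0)$. For $|w|\ll\kappa$ we have $\mathbb E(w^2-\xi_j^2)_+\approx4\varphi_0|w|^3/(3\kappa)$. Restoring the variances leads to the concave function
$$G(v)=2v'h-\frac{4\varphi_0}{3\kappa}\sum_{j=1}^N\Big|\frac{v'a_j}{\sigma_j}\Big|^3. \tag{3.1}$$
Define $\Lambda=(1+\theta)^2\max_vG(v)$. Maximizing along rays gives
$$\Lambda=\frac43\Big(\frac\pi2\Big)^{1/4}\frac{(1+\theta)^{7/4}D^{3/2}}{N^{1/2}T^{1/4}},\qquad 
D=\max\Big\{v'h:\ \frac1N\sum_{j=1}^N\Big|\frac{v'a_j}{\sigma_j}\Big|^3\le1\Big\}. \tag{3.2}$$

### 3.2 PS² with hedging assets

**Procedure 1 (HPS²).** The inputs are $R$, the number of factors $K$ and a penalty $\lambda$.

*Step 1.* Let the columns of $\hat X$ be a basis for the leading $K$ left singular vectors of $R$. Set $\hat A=R'\hat X(\hat X'\hat X)^{-1}$, $\hat U=R-\hat X\hat A'$ and $\hat\sigma_j=\|\hat U_j\|_T$. Compute
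$$(\hat h,\hat\beta)\in\arg\min_{k,b}\ \|\iota-\hat Xk-Rb\|_T^2+2\lambda\|b\|_1 .$$
With $\hat\varepsilon$ the residual, set $\hat\xi=R'\hat\varepsilon/T$ and $\hat\kappa=\|\hat\varepsilon\|/T$.

*Step 2.* Let $\hat v$ maximize (3.1) with $(h,\kappa,a_j,\sigma_j)$ replaced by their estimates.

*Step 3.* Set $\hat J=\hat{\mathcal S}\cup\hat H$, where
$$\hat{\mathcal S}=\{j:|\hat\beta_j|>\lambda\},\qquad \hat H=\{j:|\hat\xi_j|\le|\hat v'\hat a_j|\}.$$

*Step 4.* Regress $\iota$ on the raw returns $R_{\hat J}$ by OLS.

The estimated factors are used only for screening. The set $\hat H$ reverses the usual inequality: the Lasso activates an asset when its score is as large as $\lambda$, whereas $\hat H$ admits an asset when its score is small.

## 4 Statistical Theory

**Condition 1.**

(a) The pairs $(x_t,u_t)$ are i.i.d. Gaussian, $x_t$ is independent of $u_t$, and $K$ is fixed.

(b) The numbers $\theta$ and $\|h\|$ and the eigenvalues of $\Sigma_x$, $\Sigma_u$ and $A'A/N$ lie in $[c,1/c]$. Moreover, $\max_j\|a_j\|\le1/c$ and $\max_j\sum_k|\sigma_{jk}|\le1/c$.

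(c) $s\log N=o(\sqrt T)$ and $N/\sqrt T\to\infty$.

Part (b) describes an approximate factor model with strong factors, in which the investor wants a nonzero factor position. Part (c) allows both $N<T$ and $N/T\to\infty$. It implies $\rho=o(T^{-1/2})$ and $s\rho\to0$.

### 4.1 Order of the best loss

**Theorem 1 (screens chosen in advance).** *Suppose that Condition 1 holds. Let $\mathcal F$ be a family of sets that is independent of $(X,U)$ and satisfies $\log|\mathcal F|\le C\sqrt T$. Then, with high probability,*
$$\min_{J\in\mathcal F}L(J)\gtrsim T^{-1/2}.$$
*There is a single set independent of $(X,U)$ whose loss is $O_p(T^{-1/2})$.*

The theorem covers oracle subsets and screening on an independent sample of any length. It also covers any data-driven choice from a list of candidates fixed in advance, as long as the list has at most $e^{C\sqrt T}$ members.

**Theorem 2 (best screen).** *Suppose that Condition 1 holds.*

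*(a) $L^*\gtrsim\rho+1/T$ with high probability, and $L^*=O_p(\rho+s/T)$.*

*(b) For each fixed $C$, with high probability every $J$ with $L(J)\le C\rho$ satisfies $|J|\asymp N^{1/2}T^{1/4}$.*

For $N\asymp T$ and bounded $s$, the loss falls from $T^{-1/2}$ to $T^{-3/4}$. Once $N\gtrsim T^{3/2}$, the upper bound is $s/T$, which is also the bound for FPS² with perfect screening. Since $s\rho\to0$, part (b) shows that almost every asset in a screen with loss $O(\rho)$ lies outside $\mathcal S$.

### 4.2 Exact constant

**Condition 2.**

(a) $s\log N/\min\{N,T\}=o(\rho)$.

(b) $N^{-1}\sum_j|v'a_j|\,a_ja_j'\succeq cI$ for every unit vector $v$.

Part (a) is equivalent to
$$(s\log N)^2\,T^{1/2}\ll N\ll T^{3/2}/(s\log N)^2 .$$
For bounded $s$, this is the whole range in which $\rho$ governs Theorem 2, up to logarithms. Part (b) prevents the loadings from concentrating on two hyperplanes through the origin. For $K=1$ it follows from Condition 1.

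**Theorem 3 (sharp lower bound and cost of significance).** *Suppose that Conditions 1 and 2(a) hold. Fix $\tau\ge0$ and a sequence $n_T=o(1/\rho)$. Let $\mathcal J_\tau$ be the family of sets in which at most $n_T$ members have $|t_j|<\tau$. Then*
$$\min_{J\in\mathcal J_\tau}L(J)\ge\{e^{\tau^2/4}-o_p(1)\}\,\Lambda .$$
*In particular, $\tau=0$ gives $L^*\ge\{1-o_p(1)\}\Lambda$.*

The allowance $n_T$ can accommodate all of $\mathcal S$. The factor $e^{\tau^2/4}$ is about $2.6$ at $\tau=1.96$ and about $9.5$ at $\tau=3$.

**Theorem 4 (optimality of HPS²).** *Suppose that Conditions 1 and 2 hold. Let $\lambda=C_0\sqrt{\log N/\min\{N,T\}}$ for a sufficiently large constant $C_0$. With high probability, $|\hat J|\asymp1/\rho$ and the HPS² portfolio has a positive Sharpe ratio. Moreover,*
$$L(\hat J)/\Lambda\xrightarrow{p}1\qquad\text{and}\qquad L^*/\Lambda\xrightarrow{p}1 .$$

Given $\theta$ and $h$, the constant does not depend on the residual correlations. The reason is that a good screen must come mostly from a thin random slice of the universe, which contains few correlated pairs.

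**Remark 1.** The lower bounds concern the OLS or sample plug-in second step. They do not restrict other second steps, such as one that uses a factor-structured covariance matrix. However, (B.1) below shows that any portfolio of $m\ge s$ assets loses at least order $1/m$. Hence HPS² is within a constant factor of the best portfolio of its size, even one built from the true parameters.

**Remark 2.** If $N$ is too large for Condition 2(a), restrict the sum in Step 2 and the set $\hat H$ to a fixed pool of $n\gg\sqrt T$ assets whose loadings satisfy Condition 2(b). The proof of the upper bound then applies with $\rho_n=n^{-1/2}T^{-1/4}$ in place of $\rho$. It gives loss $O_p(\rho_n)$ whenever $s\log N/\min\{N,T\}=o(\rho_n)$.

## 5 Conclusion

When strong factors cannot be traded, screening has a second task besides finding signals: it chooses which estimation errors the second step will make. We have determined the value of that choice and given a procedure that captures it to first order.

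The results are asymptotic and assume independent Gaussian observations. We have not examined finite-sample performance or transaction costs. The exact constant for $N\gtrsim T^{3/2}$ remains open.

---

# Supplementary Material

## A Proofs of the Theoretical Results

### A.1 Notation and elementary identities

A subscript set selects columns of a data matrix, rows of a coefficient matrix, or coordinates of a vector. Subvectors are padded with zeros when needed. We write $P_Z$ for the projection on the columns of $Z$, and $P_J=P_{R_J}$.

**The loss as a distance.** Let $y_t=(x_t',u_t')'$ have mean $\mu_y$. Put $Y=(X,U)$, $\hat M=Y'Y/T$ and
$$M=\mathbb Ey_ty_t'=\operatorname{diag}(\Sigma_x,\Sigma_u)+\mu_y\mu_y' .$$
The eigenvalues of $M$ are bounded away from zero and infinity. Write $\|z\|_M^2=z'Mz$. Let $\gamma^*=M^{-1}\mu_y=(h+A'\beta,\beta)$ and $p=Y\gamma^*=\iota-\varepsilon$. For $b\in\mathbb R^N$, define
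$$\Delta(b)=\big(A'(b-\beta)-h,\ b-\beta\big).$$
Then $Rb=p+Y\Delta(b)$ and $\mathbb E(1-b'r_t)^2=(1+\theta)^{-1}+\|\Delta(b)\|_M^2$. Minimizing this expectation over the scale of $b$ gives $\{1+\mathrm{SR}(b)^2\}^{-1}$. Therefore
$$L(J)=\frac{(1+\theta)^2\ell(J)}{1+(1+\theta)\ell(J)},\qquad \ell(J):=\min_{a\in\mathbb R}\|\Delta(a\hat b^J)\|_M^2\le1, \tag{A.1}$$
and it suffices to study $\ell$.

We have $Y\Delta(\hat b^J)=P_J\varepsilon-(I-P_J)p$. Hence every $b^\circ$ supported on $J$ satisfies
$$\|Y\Delta(\hat b^J)\|_T^2\le\|P_J\varepsilon\|_T^2+\|Y\Delta(b^\circ)\|_T^2. \tag{A.2}$$

**Assets outside $\mathcal S$.** From $\mu_u=(1+\theta)\Sigma_u\beta$ we get $\|\mu_u\|_1\lesssim\sqrt s$. We also get $\mu_{u,\mathcal S^c}=\Pi\mu_{u,\mathcal S}$, where $\Pi=(\Sigma_u)_{\mathcal S^c\mathcal S}\{(\Sigma_u)_{\mathcal S\mathcal S}\}^{-1}$ has bounded norm. Consequently,
$$U_{\mathcal S^c}=U_{\mathcal S}\Pi'+E, \tag{A.3}$$
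where $E$ is independent of $(X,U_{\mathcal S})$ and has i.i.d. $N(0,\Sigma_e)$ rows. The eigenvalues of $\Sigma_e$ lie in $[c,1/c]$.

**Negligible vectors.** Call a random $z\in\mathbb R^N$ *negligible* if $\max_{|J|\le1/\rho}\|z_J\|=o_p(\sqrt\rho)$. The same bound then holds over $|J|\le C/\rho$. For each fixed $\epsilon>0$, only $o_p(1/\rho)$ coordinates of such a vector exceed $\epsilon\rho$ in absolute value.

**The maximizer of $G$.** Let $v^*$ maximize $G$, and put $\omega=Av^*$ and $B=v^{*\prime}h$. Condition 1 gives $N^{-1}\sum_j|v'a_j/\sigma_j|^3\asymp\|v\|^3$. It follows that $\|v^*\|\asymp B\asymp\rho$ and $\|\omega\|_\infty\lesssim\rho=o(\kappa)$.

Dividing asset $j$ by $\sigma_j$ leaves $L,\theta,h,t_j,v^*$ unchanged, and preserves the conditions up to constants. In Sections A.3 and A.4 we therefore take $\sigma_j=1$. The first-order condition for $v^*$ then yields
$$h=\frac{2\varphi_0}{\kappa}\sum_j|\omega_j|\omega_ja_j,\qquad B=\frac{2\varphi_0}{\kappa}\sum_j|\omega_j|^3,\qquad \Lambda=\tfrac43(1+\theta)^2B. \tag{A.4}$$

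Finally, let $\operatorname{Off}(J)=\sum_{j,k\in J,\,j\ne k}|\sigma_{jk}|$. When $\sigma_j=1$, the bounded row sums of $\Sigma_u$ give, for every $f$ supported on $J$,
$$\|(\Sigma_uf-f)_J\|^2\lesssim\|f\|_\infty^2\operatorname{Off}(J). \tag{A.5}$$

### A.2 Proofs of Theorems 1 and 2

**Lower bounds.** Only sets with $\ell=\ell(J)\le T^{-1/2}$ need to be considered. By Lemma 2, with high probability all such sets satisfy
$$m:=|J\setminus\mathcal S|\gtrsim1/\ell\ge\sqrt T. \tag{A.6}$$

For Theorem 1, condition on $\mathcal F$ and apply Lemma 3 with $\epsilon$ equal to a small constant $c_0$. The union bound is at most $|\mathcal F|N^{Cs}(Cc_0)^{c\sqrt T}$, which tends to zero. Hence $\ell\gtrsim m/T\gtrsim1/(\ell T)$, which gives $\ell\gtrsim T^{-1/2}$.

For Theorem 2, apply Lemma 3 to every $H$ of size $m\ge c\sqrt T$, with $\epsilon=c_0m/N$. For small $c_0$, the union bound is at most
$$\sum_{m\ge c\sqrt T}\Big(\frac{eN}m\Big)^mN^{Cs}\Big(\frac{Cc_0m}N\Big)^m\le N^{Cs}\sum_{m\ge c\sqrt T}e^{-m}\to0 .$$
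Thus $\ell\gtrsim m^3/(N^2T)=m^3\rho^4$. Together with (A.6), this gives $\ell\gtrsim\rho$. It also gives $m\asymp1/\rho$ whenever $\ell\lesssim\rho$, which is part (b). Since $m\le T$, (A.6) gives $\ell\gtrsim1/T$ as well.

**Upper bounds.** Let $Z_0=(X,U_{\mathcal S})$ and $e_0=(I-P_{Z_0})\iota=(I-P_{Z_0})\varepsilon$. The vector $g^0=E'e_0/\|e_0\|$ is $N(0,\Sigma_e)$ and independent of $Z_0$. For a small constant $c_1$, set
$$m=\min\{1/\rho,\,c_1T\},\qquad H=\{j\notin\mathcal S:|g^0_j|\le m/N\},\qquad J=\mathcal S\cup H.$$
Each inclusion probability has order $m/N$. Lemma 1(c) and Chebyshev's inequality give $|H|\asymp m$ and $A_H'A_H\succeq cmI$ with high probability, with constants independent of $c_1$.

We next show that $Z=(Z_0,E_H)$ is well conditioned. Take an independent copy $\tilde g$ of $g^0$ and put $\tilde E=E+e_0(\tilde g-g^0)'/\|e_0\|$. The pair $(Z_0,\tilde E)$ has the law of $(Z_0,E)$ and is independent of $H$. Also, $\|\tilde E_H-E_H\|\lesssim\sqrt m$ with high probability. Apply the fixed-set bound in Lemma 1(a) to $(Z_0,\tilde E_H)$. For small $c_1$, it shows that the singular values of $Z/\sqrt T$ are bounded away from zero and infinity. By (A.3), $\|Y\Delta(b)\|_T\asymp\|\Delta(b)\|$ for all $b$ supported on $J$.

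Since $Z_0'e_0=0$ and $\|e_0\|^2\le T$,
$$\|P_J\varepsilon\|_T^2\le\|P_{Z_0}\varepsilon\|_T^2+\|P_Ze_0\|_T^2\lesssim\|Z_0'\varepsilon/T\|^2+\|g_H^0\|^2/T.$$
The first term on the right is $O_p(s/T)$. The portfolio $b^\circ=\beta+A_H(A_H'A_H)^{-1}h$ has $\|\Delta(b^\circ)\|^2\lesssim1/m$. Hence (A.2) gives
$$\ell(J)=O_p\big(1/m+s/T+\|g^0_H\|^2/T\big). \tag{A.7}$$
As $\|g_H^0\|^2\lesssim m^3/N^2$, this is $O_p(\rho+s/T)$.

For Theorem 1, take $m=\sqrt T$ and define $H$ from $\tilde g$ instead of $g^0$. This set is independent of the sample, so Lemma 1(a) applies to $Z$ directly. Then (A.7) holds with $\|g^0_H\|^2=O_p(m)$, and $\ell(J)=O_p(T^{-1/2})$. ∎

### A.3 Proof of Theorem 3

By (A.1) and (A.4), we must show that $\ell(J)\ge\frac43e^{\tau^2/4}B-o_p(\rho)$ uniformly over $\mathcal J_\tau$. We may restrict attention to sets with $\ell(J)\le C_1\rho$ for a large constant $C_1$. These have $|J|\lesssim1/\rho$ by Theorem 2(b). All bounds below are uniform over such sets.

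**Step 1: the normal equations.** Let $c_J$ be the minimizing scale in (A.1). Put $\delta=c_J\hat b^J-\beta$ and $\Delta=\Delta(c_J\hat b^J)$. Lemma 2 gives $\|\Delta\|+|c_J-1|\lesssim\sqrt\rho$. The rescaled OLS residual is
$$e=c_J(\iota-R\hat b^J)=c_J\varepsilon+Y\{(c_J-1)\gamma^*-\Delta\}.$$
Put $\nu=X'e/T$, so that $\|\nu\|\le C$. The equations $R_J'e=0$ become
$$0=A_J\nu+c_J\xi_J+\big[\hat M\{(c_J-1)\gamma^*-\Delta\}\big]_J ,$$
where the last subscript refers to the $u$-coordinates.

Since $\log N/(\rho T)\to0$, Lemma 1(a) lets us replace $\hat M$ by $M$ with error $o_p(\sqrt\rho)$. Lemma 1(b) and $\|\kappa g_J\|=o_p(1)$ let us replace $c_J\xi_J$ by $\kappa g_J$ with the same error. Write $z=\kappa g+A\nu$. Using $M\gamma^*=\mu_y$, we obtain
$$\big\|z_J-(\Sigma_u\delta)_J-\alpha\mu_{u,J}\big\|=o_p(\sqrt\rho),\qquad \alpha=\mu_y'\Delta-(c_J-1)=O(\sqrt\rho).$$
In particular, $\|z_J\|^2\lesssim\rho$. Recall that $\|\mu_u\|_1\lesssim\sqrt s$ and $s\rho\to0$. Hence every $f$ supported on $J$ with $\|f\|_\infty\lesssim\rho$ satisfies
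$$f'z=f'\Sigma_u\delta+o_p(\rho). \tag{A.8}$$

**Step 2: uniformity in $\nu$.** Let $F\ge0$ be a function of $(\kappa g,A\nu)$ with bounded Lipschitz constant. For fixed $\nu$, Gaussian concentration gives $\mathbb P(F>\mathbb EF+x)\le\exp(-cx^2/\kappa^2)$. The ball $\{\|\nu\|\le C\}$ has a $\kappa/\sqrt N$-net with at most $N^C$ points. Since $\kappa^2\log N=o(\rho)$,
$$\sup_{\|\nu\|\le C}F\le\sup_{\|\nu\|\le C}(\mathbb EF^2)^{1/2}+o_p(\sqrt\rho). \tag{A.9}$$

**Step 3: a good set contains few correlated pairs.** Fix $k\ge1$. Let $\psi_0:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-k,k]$ and zero outside $[-k-1,k+1]$. Define
$$F_0^2=\rho^2\sum_{i\ne j}|\sigma_{ij}|\,\psi_0(z_i/\rho)^2\psi_0(z_j/\rho)^2 .$$
The triangle inequality in the weighted $\ell_2$ norm and the bounded row sums show that $F_0$ is $C$-Lipschitz in $z$. The pairs $(g_i,g_j)$ have uniformly bounded densities. For fixed $\nu$, therefore,
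$$\mathbb EF_0^2\lesssim\rho^2N(k\rho/\kappa)^2\asymp k^2/N=o(\rho).$$
By (A.9), $\operatorname{Off}(\{j:|z_j|\le k\rho\})=o_p(1/\rho)$ uniformly in $\nu$. At most $C/(k^2\rho)$ members of $J$ lie outside this set, because $\|z_J\|^2\lesssim\rho$. Adding one asset increases $\operatorname{Off}$ by at most a constant. Letting $k\to\infty$ yields
$$\operatorname{Off}(J\cup\mathcal S)=o_p(1/\rho). \tag{A.10}$$

**Step 4: a dual bound.** We have $\omega'\delta=v^{*\prime}A'\delta=B+O(\rho^{3/2})$. The coordinates in $\mathcal S\setminus J$ contribute $O(\rho\sqrt{s\rho})=o(\rho)$ to this sum. Applying (A.5), (A.8) and (A.10) with $f=\omega_J$ gives
$$\sum_{j\in J}\omega_jz_j=B+o_p(\rho). \tag{A.11}$$

Put $w=e^{\tau^2/4}\omega$ and $\bar w=2\|w\|_\infty$. For $j\in J$, let $f_j$ be $z_j$ clipped to $[-\bar w,\bar w]$, and set $f_j=0$ elsewhere. The same three relations give
$$\ell(J)\ge\delta'\Sigma_u\delta\ge2f'\Sigma_u\delta-f'\Sigma_uf=\sum_{j\in J}(2f_jz_j-f_j^2)+o_p(\rho).$$
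If $z_j$ is not clipped, the summand equals $z_j^2$. If it is clipped, the summand is at least $\bar w|z_j|\ge2w_jz_j$. In both cases it is at least $2w_jz_j-(2w_jz_j-z_j^2)_+$. By (A.11),
$$\ell(J)\ge2e^{\tau^2/4}B-\sum_{j\in J}(2w_jz_j-z_j^2)_+-o_p(\rho). \tag{A.12}$$

**Step 5: bounding the sum.** Fix $\epsilon>0$. By Lemma 1(b) and $\rho=o(\kappa)$, all but $o_p(1/\rho)$ members of $J\in\mathcal J_\tau$ satisfy $|g_j|\ge\tau-\epsilon$. Each summand in (A.12) is at most $w_j^2\lesssim\rho^2$, so the exceptions contribute $o_p(\rho)$.

Choose a Lipschitz function $\psi$ with $\psi(x)^2\ge(1-x^2)_+$ and $\int\psi^2\le\frac43+\epsilon$. Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals one when $|x|\ge\tau-\epsilon$ and zero when $|x|\le\tau-2\epsilon$. The rest of the sum is at most
$$F_1^2=\sum_{j:\,w_j\ne0}w_j^2\,\psi(z_j/w_j-1)^2\,\chi(g_j)^2 ,$$
where $j$ now ranges over the whole universe.

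Since $\|w\|_\infty/\kappa\to0$, the function $F_1$ has a bounded Lipschitz constant in $(\kappa g,A\nu)$. Where $\chi\ne0$, the density of $g_j$ is at most $\varphi((\tau-2\epsilon)_+)$. For every fixed $\nu$, therefore,
$$\mathbb EF_1^2\le\frac{\varphi((\tau-2\epsilon)_+)}{\kappa}\Big(\frac43+\epsilon\Big)\sum_j|w_j|^3=\Big\{\frac23+O(\epsilon)\Big\}e^{\tau^2/4}B,$$
where the equality uses (A.4). Apply (A.9), substitute in (A.12), and let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 4

The conclusions of Lemma 4 survive the rescaling to $\sigma_j=1$, in which $\hat\xi_j$ and $\hat\omega_j=\hat v'\hat a_j$ are divided by $\sigma_j$ and $\hat J$ is left unchanged.

**Step 1: the ideal screen.** Let $H^0=\{j:\kappa|g_j|\le|\omega_j|\}$. Since $\|\omega\|_\infty/\kappa\to0$, we have uniformly in $j$ that
$$\mathbb P(j\in H^0)=\{1+o(1)\}\frac{2\varphi_0|\omega_j|}{\kappa},\qquad 
\mathbb E\big[\kappa^2g_j^2\,1\{j\in H^0\}\big]=\{1+o(1)\}\frac{2\varphi_0|\omega_j|^3}{3\kappa}.$$
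The probabilities sum to order $1/\rho$. By Lemma 1(c), a sum over $H^0$ of uniformly bounded functions of $g_j$ is within $O_p(\rho^{-1/2})$ of its mean. Using (A.4) and Condition 2(b), we obtain for $H=H^0$, with high probability,
$$\begin{gathered}|H|\asymp1/\rho,\qquad A_H'A_H\succeq(c/\rho)I,\qquad A_H'\omega_H=h+o_p(1),\\ 
\|\omega_H\|^2=B+o_p(\rho),\qquad \|\kappa g_H\|^2=B/3+o_p(\rho).\end{gathered} \tag{A.13}$$
The bounded bivariate densities also give $\mathbb E\operatorname{Off}(H^0)\lesssim N\rho^2/\kappa^2\asymp\sqrt T=o(1/\rho)$.

**Step 2: the feasible screen is close to it.** By Lemma 4, $\hat\xi-\kappa g$ and $\hat\omega-\omega$ are negligible. Apart from $o_p(1/\rho)$ exceptions, membership in $\hat H\triangle H^0$ therefore requires $\big|\kappa|g_j|-|\omega_j|\big|\le2\epsilon\rho$. The expected number of such indices is $O(\epsilon/\rho)$. Since $\epsilon$ is arbitrary and $|\hat{\mathcal S}|\lesssim s$, we get $|\hat J\triangle H^0|=o_p(1/\rho)$.

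Thus $|\hat J|\asymp1/\rho$ and $\operatorname{Off}(\hat J)=o_p(1/\rho)$. Moreover, (A.13) also holds for $H=H^0\cap\hat J$, which is the meaning of $H$ from now on. By Lemma 1(a),
$$\|Y\gamma\|_T^2=\{1+o_p(1)\}\|\gamma\|_M^2 \tag{A.14}$$
uniformly over $\gamma$ supported on the factor coordinates and $\hat J\cup\mathcal S$.

**Step 3: the noise term.** Let $f=\kappa g_H$. We claim that $\|\hat\xi_{\hat J}-f\|=o_p(\sqrt\rho)$.

- On $H$, this follows from negligibility of $\hat\xi-\kappa g$.
- On the $o_p(1/\rho)$ indices of $\hat H\setminus H$, it follows from $|\hat\xi_j|\le|\omega_j|+|\hat\omega_j-\omega_j|$.
- On the remaining indices, which lie in $\hat{\mathcal S}$, the Lasso optimality conditions give $|\hat\xi_j|\lesssim\lambda$, and $s\lambda^2=o(\rho)$.

Write $\Sigma_0=(\Sigma_u)_{\hat J\hat J}$. By (A.14), $R_{\hat J}'R_{\hat J}/T\succeq\{1-o_p(1)\}\Sigma_0$. By (A.5), $\|\Sigma_0^{-1}f-f\|=o_p(\sqrt\rho)$. Hence
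$$\|P_{\hat J}\hat\varepsilon\|_T^2\le\{1+o_p(1)\}\,\hat\xi_{\hat J}'\Sigma_0^{-1}\hat\xi_{\hat J}=B/3+o_p(\rho).$$
Since $\|\hat\varepsilon-\varepsilon\|_T=o_p(\sqrt\rho)$, the same bound holds for $\|P_{\hat J}\varepsilon\|_T^2$.

**Step 4: the approximation term.** Take $b^\circ=\beta_{\hat{\mathcal S}}+\delta^\circ$, where
$$\delta^\circ=\omega_H+A_H(A_H'A_H)^{-1}\big(h+A'\beta_{\hat{\mathcal S}^c}-A_H'\omega_H\big).$$
Then $\Delta(b^\circ)=(0,\ \delta^\circ-\beta_{\hat{\mathcal S}^c})$. By (A.13) and Lemma 4, this is within $o_p(\sqrt\rho)$ of $(0,\omega_H)$. Using (A.5) and $(\mu_u'\omega_H)^2\lesssim s\rho^2$, we obtain $\|\Delta(b^\circ)\|_M^2=B+o_p(\rho)$.

Combining Steps 3 and 4 with (A.2) and (A.14) gives
$$\ell(\hat J)\le\|\Delta(\hat b^{\hat J})\|_M^2\le\tfrac43B+o_p(\rho).$$
The expected return of $\hat b^{\hat J}$ is $\mu_y'\{\gamma^*+\Delta(\hat b^{\hat J})\}=\theta/(1+\theta)+o_p(1)$, so it is positive with high probability. Finally, (A.1), (A.4) and Theorem 3 give
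$$\{1-o_p(1)\}\Lambda\le L^*\le L(\hat J)\le\{1+o_p(1)\}\Lambda .\qquad ∎$$

## B Lemmas and Their Proofs

**Lemma 1.** *Suppose that Condition 1 holds.*

*(a) Consider $T$ i.i.d. Gaussian vectors in $\mathbb R^k$ whose second-moment matrix has bounded norm. With probability at least $1-2e^{-x}$, the sample second-moment matrix is within $C\{\sqrt{(k+x)/T}+(k+x)/T\}$ of it. With high probability, all index sets $\mathcal I$ simultaneously satisfy*
$$\|(\hat M-M)_{\mathcal I\mathcal I}\|\lesssim\sqrt{|\mathcal I|\log N/T}+|\mathcal I|\log N/T .$$

*(b) Under Condition 2(a), there is $g\sim N(0,\Sigma_u)$, on an enlarged probability space, such that $\xi-\kappa g$ is negligible.*

*(c) If $g$ is centered Gaussian with covariance eigenvalues in $[c,1/c]$, then $\operatorname{Var}\sum_jf_j(g_j)\lesssim\sum_j\mathbb Ef_j(g_j)^2$.*

*Proof.* (a) The first statement is the standard covariance bound, obtained from Bernstein's inequality on a $1/4$-net of the sphere (Vershynin, 2018, Chapter 4). For the second, take $x=C|\mathcal I|\log N$ and use a union bound.

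(b) Let $p_t=1-\varepsilon_t$. Its mean is $\theta/(1+\theta)$, its variance is $\theta/(1+\theta)^2$, and $\operatorname{Cov}(u_t,p_t)=\mu_u/(1+\theta)$. Thus
$$u_t=\frac{1+\theta}{\theta}\mu_up_t+u_t^\perp,$$
where $u_t^\perp\sim N(0,\Sigma_u-\mu_u\mu_u'/\theta)$ is independent of $p_t$. With an independent $\zeta\sim N(0,1)$, put $g=U^{\perp\prime}\varepsilon/\|\varepsilon\|+\mu_u\zeta/\sqrt\theta$. Then $g\sim N(0,\Sigma_u)$. Since $p'\varepsilon/T=O_p(T^{-1/2})$ and $\|\varepsilon\|/T=\kappa+O_p(1/T)$,
$$\xi-\kappa g=O_p(T^{-1/2})\,\mu_u+O_p(1/T)\,g .$$
The first term has Euclidean norm $o_p(\sqrt\rho)$. The second has supremum norm $O_p(\sqrt{\log N}/T)=o_p(\rho)$. Both are negligible.

(c) This inequality is known; see Guo and Zhang (2022). Let $\mathcal R$ be the correlation matrix of $g$, and let $d_k$ collect the $k$th normalized Hermite coefficients of the functions $f_j$. The variance equals $\sum_{k\ge1}d_k'\mathcal R^{\circ k}d_k$, where $\circ$ denotes the entrywise power. Schur's inequality gives $\|\mathcal R^{\circ k}\|\le\|\mathcal R\|\lesssim1$. ∎

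**Lemma 2.** *Suppose that Condition 1 holds. Let $c_J$ be the minimizing scale in (A.1), and let $\hat e^J=\iota-R\hat b^J$. With high probability, uniformly over sets with $\ell=\ell(J)\le T^{-1/2}$,*
$$|J\setminus\mathcal S|\gtrsim\frac1\ell,\qquad 
|c_J-1|\lesssim\sqrt{\Big(1+\frac{|J|\log N}T\Big)\ell}+\sqrt{\frac{\log N}T}=o(1),\qquad 
\frac{\iota'\hat e^J}T=\frac1{1+\theta}+o(1).$$

*Proof.* The loadings are bounded, so any $b$ supported on $J$ satisfies
$$c\le\|h\|\le\|A'(b-\beta)\|+\|\Delta(b)\|\lesssim\sqrt{|J\setminus\mathcal S|+s}\ \|\Delta(b)\|. \tag{B.1}$$
Take $b=c_J\hat b^J$. Since $s\ell\to0$, the first claim follows.

Put $q=Rb=p+Y\Delta(b)$. Lemma 1(a) gives $\|q-p\|_T^2\lesssim(1+|J|\log N/T)\ell$. This is $o(1)$, because $|J|\le T$ and $\log N=o(\sqrt T)$. With high probability, both $\|p\|_T^2$ and $\iota'p/T$ are within $C\sqrt{\log N/T}$ of $\theta/(1+\theta)$. The normal equations give $c_J\,\iota'q=\|q\|^2$, which proves the second claim. The third follows from $\hat e^J=\iota-q/c_J$. ∎

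**Lemma 3.** *Under Condition 1, there is an event $\mathcal E$ of high probability with the following property. For every nonrandom $H\subseteq\mathcal S^c$ of size $m\ge1$ and every $\epsilon\in[1/N,1]$,*
$$\mathbb P\Big(\mathcal E\cap\big\{\text{some }J\text{ has }J\setminus\mathcal S=H\text{ and }\ell(J)\le\min\{T^{-1/2},\epsilon^2m/T\}\big\}\Big)\le N^{Cs}(C\epsilon)^m .$$

*Proof.* We combine a Gaussian small-ball bound with a net. Let $V$ be an orthonormal basis matrix for the span of $(\iota,X,U_{\mathcal S})$. It has at most $K+s+1$ columns. With $E$ as in (A.3), define
$$W=E_H'V,\qquad \Gamma=E_H'(I-P_V)E_H/T .$$
Given $(X,U_{\mathcal S})$, the matrix $W$ is independent of $\Gamma$ and has i.i.d. $N(0,(\Sigma_e)_{HH})$ columns.

Let $\mathcal E$ be the event that the conclusions of Lemma 2 hold, $\|E'V\|\le C\sqrt N$, and $\max_j\|E_j\|_T\le C$. It has high probability and does not depend on $H$. On this event, $\operatorname{tr}\Gamma\le Cm$.

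Suppose that $\mathcal E$ occurs and $J$ is as in the statement. Write $\hat b=\hat b^J$ and $\hat e=\hat e^J$. Lemma 2 gives $\|\hat b_H\|\lesssim\epsilon\sqrt{m/T}$ and $\|V'\hat e\|\ge\iota'\hat e/\sqrt T\gtrsim\sqrt T$.

Since $R_H=XA_H'+U_{\mathcal S}\Pi_H'+E_H$ and $R_H'\hat e=0$, the vector $E_H'\hat e$ lies in the column space $\mathcal C$ of $(A_H,\Pi_H)$. This space is nonrandom and has dimension at most $K+s$. Also, $(I-P_V)\hat e=-(I-P_V)E_H\hat b_H$, so
$$E_H'\hat e=WV'\hat e-T\Gamma\hat b_H .$$
Dividing by $\|V'\hat e\|$, we find a unit vector $z$, a vector $f\in\mathcal C$ and a vector $x$ such that
$$Wz-f=\Gamma x,\qquad \|x\|\le C\epsilon\sqrt m,\qquad \|f\|\le CN^2 .$$

Approximate $z$ by a point $z_0$ of an $\epsilon/\sqrt N$-net of the unit sphere. Approximate $f$ by a point $f_0$ of an $\epsilon$-net of the ball of radius $CN^2$ in $\mathcal C$. There are at most $N^{Cs}$ such pairs. We obtain $Wz_0-f_0=\Gamma x+x_1$ with $\|x_1\|\le C\epsilon$. Therefore
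$$Wz_0-f_0\in(\Gamma+I)\{x\in\mathbb R^m:\|x\|\le C\epsilon\sqrt m\}.$$
When $\operatorname{tr}\Gamma\le Cm$, we have $\det(\Gamma+I)\le(1+\operatorname{tr}\Gamma/m)^m\le C^m$. The ellipsoid then has volume at most $(C\epsilon)^m$. Given $(X,U_{\mathcal S},\Gamma)$, the density of $Wz_0$ is at most $C^m$. A union bound over the pairs completes the proof. ∎

**Lemma 4.** *Under the assumptions of Theorem 4, $|\hat{\mathcal S}|\lesssim s$ with high probability, and*
$$\|\beta_{\hat{\mathcal S}^c}\|=o_p(\sqrt\rho),\qquad \|\beta_{\hat{\mathcal S}^c}\|_1=o_p(1),\qquad \|\hat\varepsilon-\varepsilon\|_T=o_p(\sqrt\rho).$$
*Moreover, $\hat\xi-\kappa g$ and $\hat\omega-\omega$ are negligible, where $\hat\omega=\hat A\hat v$.*

*Proof.* Put $\eta=\min\{N,T\}^{-1/2}$. Condition 2(a) gives $\eta+\sqrt s\lambda=o(\sqrt\rho)$. With high probability, $\|U\|\lesssim\sqrt N+\sqrt T$, $\max_j\|R_j\|_T\lesssim1$, and the $K$ nonzero singular values of $XA'$ have order $\sqrt{NT}$.

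Let $\hat P$ and $\hat Q$ project on the leading $K$ left and right singular vectors of $R$. By Wedin (1972), the perturbation of these projections is at most a constant times $\|U\|$ divided by the $K$th singular value of $XA'$. Thus
$$\|\hat P-P_X\|+\|\hat Q-P_A\|\lesssim\eta .$$

**The Lasso.** We follow the argument of Bickel et al. (2009). The estimator $\hat\beta$ is the Lasso of $\hat U\beta+e_1$ on $\hat U$, where $e_1=(I-\hat P)(\varepsilon+Xh)$. We have $\|e_1-\varepsilon\|_T=O_p(\eta)$. By Bernstein's inequality, $\|R'\varepsilon/T\|_\infty\lesssim\sqrt{\log N/T}$ with high probability. Hence $\|\hat U'e_1/T\|_\infty=\|R'e_1/T\|_\infty\le\lambda/2$ with high probability. For $d=\hat\beta-\beta$, the basic inequality then gives
$$\|\hat Ud\|_T^2+\lambda\|d_{\mathcal S^c}\|_1\le3\lambda\|d_{\mathcal S}\|_1,\qquad\text{so}\qquad \|d\|_1\le4\sqrt s\,\|d\| .$$

The matrix $U'(I-P_X)U/T$ is entrywise within $C\sqrt{\log N/T}$ of a Schur complement of $M$, whose eigenvalues are bounded below. Since $s\sqrt{\log N/T}\to0$ and $\eta\sqrt s\to0$,
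$$\|\hat Ud\|_T\ge\|(I-P_X)Ud\|_T-C\eta\|d\|_1\gtrsim\|d\| .$$
It follows that $\|\hat Ud\|_T+\|d\|\lesssim\sqrt s\lambda$ and $\|d\|_1\lesssim s\lambda=o(1)$. The first four claims now follow from
$$|\hat{\mathcal S}|\le s+\|d\|_1/\lambda,\qquad \|\beta_{\hat{\mathcal S}^c}\|\le\sqrt s\lambda+\|d\|,\qquad \|\beta_{\hat{\mathcal S}^c}\|_1\le s\lambda+\|d\|_1,\qquad \hat\varepsilon=e_1-\hat Ud .$$

**The scores.** With $\nu=X'\hat\varepsilon/T$,
$$\hat\xi=\xi+U'(\hat\varepsilon-\varepsilon)/T+A\nu .$$
The middle term is negligible, because Lemma 1(a) gives $\|U_J\|\lesssim\sqrt T$ for all $|J|\le1/\rho$. Next, $\hat Q\hat\xi=R'\hat P\hat\varepsilon/T=0$. Therefore
$$\sqrt N\|\nu\|\lesssim\|\hat QA\nu\|\le\|P_A\xi\|+C\eta\|\xi\|+C\sqrt N\,\eta\,\|\hat\varepsilon-\varepsilon\|_T .$$
Second moments give $\|P_A\xi\|=O_p(T^{-1/2})$ and $\|\xi\|=O_p(\sqrt{N/T})$. Hence $\|\nu\|=O_p(\eta^2)+o_p(\eta\sqrt\rho)=o_p(\rho)$, and $A\nu$ is negligible. Lemma 1(b) now shows that $\hat\xi-\kappa g$ is negligible.

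**The thresholds.** The vector $\hat\omega$ does not depend on the basis chosen for $\hat X$, so we may take $\hat X=\hat PX$. Then $\|\hat X-X\|/\sqrt T\lesssim\eta$. Let $M_x=\mathbb Ex_tx_t'$. Uniformly in $j$,
$$\hat a_j=a_j+M_x^{-1}\mu_x\mu_{u,j}+o_p(1),\qquad \hat\sigma_j^2=\sigma_j^2+(1-\mu_x'M_x^{-1}\mu_x)\mu_{u,j}^2+o_p(1),$$
where the factor in parentheses lies in $(0,1]$. Also, $\hat h=(\hat X'\hat X)^{-1}\hat X'(Xh+\varepsilon-Rd)=h+o_p(1)$ and $\hat\kappa/\kappa\to1$ in probability. Since $\|\mu_u\|\lesssim1$, the estimated criterion $\hat G$ satisfies $\{\hat G(\rho x)-G(\rho x)\}/\rho=o_p(1)$ uniformly over bounded $x$.

The inequality $|y|^3\ge|x|^3+3|x|x(y-x)+c|y-x|^3$ gives
$$\{G(v^*)-G(v)\}/\rho\gtrsim\|(v-v^*)/\rho\|^3 .$$
Concavity of $\hat G$ now implies $\hat v-v^*=o_p(\rho)$. Thus $|\hat\omega_j-\omega_j|\le o_p(\rho)+C\rho|\mu_{u,j}|$ uniformly in $j$, and $\hat\omega-\omega$ is negligible. ∎
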